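\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\N{{\mathbb N}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{cor}{Corollary}

\title{Firing thresholds and phase transition\\ for infinite systems of spiking neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferrari, Galves, Grigorescu and L\"ocherbach proved a phase transition for a system of leaky spiking neurons on $\Z$ in which one input is enough to activate a neuron. We study their model when $k$ inputs are needed: the spiking rate vanishes below the potential $k$ and is bounded away from zero from $k$ on. All neurons start from the same active state. On $\Z$, on every regular tree and, for bounded rates, on $\Z^2$, we prove that the activity survives a small positive leakage if and only if $k$ is smaller than the degree. A large leakage always stops it. We also give a sufficient condition for survival on every unimodular transitive graph, and a better one on $\Z^d$, $d\ge2$, for bounded rates. On the tree of degree $\Delta$ with $2\sqrt{\Delta-1}<k<\Delta$, the transition is discontinuous and the system survives at the critical leakage rate.
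\end{abstract}

\section{Introduction}
This article concerns an infinite network of stochastic neurons with leakage. We ask how high the firing threshold can be if the network is to sustain its own activity.

The model can be described in a few words. Each vertex of a graph carries a neuron with an integer membrane potential $x$, which spikes at rate $\varphi(x)$. A spike empties the potential of the neuron that emits it and adds one unit to the potential of each neighbor. Each potential is also emptied at the times of a Poisson process of rate $\gamma$, the leakage rate. The threshold $k$ is the smallest potential at which a spike is possible.

The model was introduced by Ferrari, Galves, Grigorescu and L\"ocherbach \cite{FGGL}, following \cite{GL}. For the graph $\Z$ and $\varphi(x)=1_{\{x>0\}}$ they found a critical value $\gamma_c\in(0,\infty)$ that separates survival from extinction. Metastability was then studied in \cite{Andre,AP}. Nascimento \cite{Nas} treated the same rate function on regular trees, where he also separated local from global survival when the degree is large. Linear and sigmoid rate functions on lattices were simulated in \cite{RNA}, and thresholds were considered at the mean-field level in \cite{Bro}. The proofs of a phase transition in \cite{FGGL,Nas} have $k=1$ and use monotonicity. We know of none for $k\ge2$, where a neuron really has to integrate its inputs. The natural coupling is then not monotone, since a neuron at potential $k$ may fall to $0$ while its copy at potential $1$ stays there. In particular the additive duality of \cite{FGGL} is lost.

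Our main result, Theorem \ref{theo:main}, concerns unimodular transitive graphs of degree $\Delta$ and Cheeger constant $h$, rate functions bounded away from zero from the threshold on, and a constant active initial state. If $k\ge\Delta$, any positive leakage stops the activity. If $k<1+(\Delta+h)/2$, the system survives for small $\gamma$ and dies out for large $\gamma$. On $\Z^d$ this condition reads $k\le d$. For $d\ge2$ and bounded $\varphi$ we improve it to $k\le d+1+cd$, with a small $c>0$ depending on the ratio of the extreme nonzero rates. Thus $k<\Delta$ is the exact condition for a phase transition on $\Z$, on all regular trees and, for bounded rates, on $\Z^2$. On $\Z^d$ with $d\ge3$ some thresholds remain undecided.

The proofs replace duality by the order in which the neurons last spiked. In the absence of leaks, each edge stores one unit of potential at the endpoint whose last spike is older. This count is classical for chip-firing games \cite{Tardos,BLS}. It shows that a finite set with enough edges cannot fall silent, and a block construction then handles $k\le d$ on $\Z^d$. For $k=1$ on $\Z$, a block construction of this kind appears in \cite{Nas}.

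Two further arguments are needed. On $\Z^d$ with $k>d$, every finite set can fall silent. In the range of the theorem, however, the last spikes in a cube that does so can be recognized as they occur from a short description, and a supermartingale shows that each description is very unlikely. Weighing the number of final states against their cost is a known strategy for activated random walks, see \cite{FG}. On nonamenable graphs we apply the entropy inequality of Cs\'oka, Harangi and Vir\'ag \cite{CHV} to the set of neurons that have been silent longest.

Section \ref{sec:def} defines the model and states Theorem \ref{theo:main}. Section \ref{sec:aux} contains the auxiliary results, and Section \ref{sec:proof} the proof of the theorem. In Section \ref{sec:crit} we discuss the critical case and show that the transition is discontinuous when $k$ exceeds the spectral radius of the adjacency operator.

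\section{Definitions and main result}\label{sec:def}
Let $G$ be an infinite, connected, vertex-transitive simple graph of finite degree $\Delta$. Its vertex set $I$ is the set of neurons. We fix $o\in I$ and write $i\sim j$ for neighbors. The Cheeger constant is $h=\inf|\partial A|/|A|$, where $A$ is finite and nonempty and $\partial A$ is the set of edges leaving $A$. The graph is \emph{unimodular} if it satisfies the mass-transport principle
$$\sum_i f(o,i)=\sum_i f(i,o)$$
for every $f\ge0$ invariant under the diagonal action of its automorphism group. All Cayley graphs and all transitive graphs with $h=0$ are unimodular. We have $h=0$ on $\Z^d$ and $h=\Delta-2$ on the regular tree.

\begin{ass}\label{ass}
i) $G$ is unimodular.

ii) There is an integer $k\ge1$ such that $\varphi:\N\to[0,\infty)$ vanishes on $\{0,\dots,k-1\}$ and $a:=\inf_{x\ge k}\varphi(x)>0$.

iii) There is an integer $x_0\ge k$ such that $X_i(0)=x_0$ for all $i$.
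\end{ass}

This assumption is in force throughout. We put $b=\sup\varphi$, which may be infinite. The function $\varphi$ need not be monotone.

Each neuron $i$ carries a Poisson process $N_i^\dag$ of rate $\gamma\ge0$, its leaks, and a Poisson measure $\Pi_i$ on $(0,\infty)^2$ with Lebesgue intensity. All of these are independent. Neuron $i$ spikes at time $t$ if $\Pi_i$ has an atom $(t,y)$ whose mark satisfies $y\le\varphi(X_i(t-))$. We write $N_i^*(J)$ for the number of its spikes in the time set $J$. The potential $X_i$ is right-continuous. It jumps to $0$ at the spikes and leaks of $i$, and increases by $1$ at each \emph{input}, that is, each spike of a neighbor. The process is constructed in Lemma \ref{lem:constr}. Almost surely no two spikes or leaks are simultaneous.

A neuron is \emph{active} if its potential is at least $k$, and \emph{quiescent} otherwise. The system \emph{survives} if $\P(N_o^*([0,\infty))=\infty)>0$, and \emph{dies out} otherwise. With $\sup\emptyset=0$, set
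$$\gamma_c=\sup\{\gamma>0:\mbox{the system survives}\},\qquad
\bar\gamma=\max_{1\le x\le\Delta}\frac{\Delta-x}{x}\,\varphi(x).$$

\begin{theo}\label{theo:main}
Under Assumption \ref{ass}, the following holds for every $i\in I$.
\begin{enumerate}
\item If $\gamma>\bar\gamma$, then $\E N_i^*([0,\infty))<\infty$. In particular, if $k\ge\Delta$, the system dies out for every $\gamma>0$.
\item Suppose that one of these two conditions holds:
\begin{itemize}
\item[\rm(A)] $k<1+(\Delta+h)/2$;
\item[\rm(B)] $G=\Z^d$ with $d\ge2$, $b<\infty$, and $k\le d+1+10^{-8}(a/b)^4d$.
\end{itemize}
Then for every $\delta\in(0,1)$ there are $T>0$ and $\gamma_0>0$ such that, for all $\gamma\le\gamma_0$,
\begin{equation}\label{eq:main}
\P\big(N_i^*((lT,(l+1)T])\ge1\big)\ge1-\delta\quad\mbox{for all } l\in\N .
\end{equation}
Consequently $\P(N_i^*([0,\infty))=\infty)\ge1-\delta$ for all $\gamma\le\gamma_0$, and $0<\gamma_c\le\bar\gamma<\infty$.
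\end{enumerate}
\end{theo}

If $h>\Delta-4$, then (A) holds for every $k\le\Delta-1$. On $\Z^2$, (B) covers $k\le3$. This gives an exact criterion.

\begin{cor}
Suppose that $h>\Delta-4$, or that $G=\Z^2$ and $\varphi$ is bounded. Then
$$0<\gamma_c<\infty\quad\mbox{if and only if}\quad k<\Delta .$$
The first hypothesis covers $\Z$, all regular trees, all unimodular transitive graphs of degree $3$, such as the hexagonal lattice, and the nonamenable ones of degree $4$.
\end{cor}

\begin{rem}
For $\varphi(x)=1_{\{x>0\}}$ the spikes depend on the initial state only through the set of active neurons, and adding leaks can only remove spikes. The system then survives for every $\gamma<\gamma_c$, so Theorem 1 of \cite{FGGL} is the case $G=\Z$. For general $\varphi$ we prove survival for all small $\gamma$, but we do not prove that the set of surviving $\gamma$ is an interval. The linear and sigmoid rate functions of \cite{RNA} have $k=1$ and satisfy (A).
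\end{rem}

\section{Auxiliary results: the order of the last spikes}\label{sec:aux}
Since $\varphi$ may grow arbitrarily fast, we first construct the process. For finite $V\subset I$, the \emph{$V$-system} is the one in which only neurons of $V$ may spike.

\begin{lem}\label{lem:constr}
The $V$-systems do not explode. For each $i$ and $t$ there is an almost surely finite $n$, depending only on $(\Pi_j)_{j\in I}$, such that the spikes of $i$ up to time $t$ are the same for all $V$ containing the ball of radius $n$ around $i$. The limit as $V\uparrow I$ obeys the rules of Section \ref{sec:def}, and $N_i^*((0,t])$ has moments of all orders.
\end{lem}

\begin{proof}
Let $P_j$ count the atoms of $\Pi_j$ up to time $t$ with mark at most $\max_{x\le2\Delta}\varphi(x)$. In a $V$-system, let $\nu_j$ count the spikes of $j$ up to a time which is at most $t$ and precedes any explosion. All but at most $P_j$ of them remove more than $2\Delta$ units of potential, so
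$$2\Delta(\nu_j-P_j)\le x_0+\sum_{v\sim j}\nu_v .$$
Thus $\nu\le P+x_0+\frac12K\nu$, where $K$ is the simple random walk kernel. Since $\nu$ has finite support, iteration gives $\nu\le Z:=\sum_{r\ge0}2^{-r}K^r(P+x_0)$. Each $Z_j$ has moments of all orders. Hence there is no explosion, and $X_j\le Y_j:=x_0+\Delta(KZ)_j$ on $[0,t]$ in every $V$-system.

The kernel $K$ is symmetric. So for $|A|=n$ we have $\sum_{j\in A}Y_j=(1+2\Delta)x_0n+\sum_vc_vP_v$, with $0\le c_v\le2\Delta$ and $\sum_v c_v=2\Delta n$. As the $P_v$ are i.i.d.\ Poisson variables, $\E\exp(\sum_{j\in A}Y_j)\le e^{Cn}$ for a constant $C$. By the Borel--Cantelli lemma there is a constant $C'$ such that, almost surely for large $n$, every self-avoiding path of $n$ vertices starting at $i$ has $\sum Y_j\le C'n$. At least $q=\lceil n/2\rceil$ of its vertices then spike only at atoms with mark at most $b'=\max_{x\le2C'}\varphi(x)$.

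The probability that some such path has $q$ vertices carrying such atoms at decreasing times in $(0,t]$ is at most $(2\Delta)^n(b't)^q/q!$. This is summable, so almost surely there is no such path for large $n$.

Now let $V,V'$ contain the ball of radius $n$ around $i$. If the spikes of $j\in V\cap V'$ in the two systems first differ at time $u$, then those of some neighbor of $j$ first differ earlier. A difference at $i$ by time $t$ would thus produce a self-avoiding path of $n$ vertices which spike, each in one of the two systems, at decreasing times. We have excluded this for large $n$. The assertions about the limit follow.
\end{proof}

The process so defined is adapted. It is also a \emph{factor}, meaning a measurable function of the i.i.d.\ family $(\Pi_i,N_i^\dag)_{i\in I}$ that commutes with the automorphisms of $G$.

The next lemma carries activity from a neuron to its neighbors. Given $w>0$, call the intervals $(pw,(p+1)w]$, $p\in\N$, \emph{windows}.

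\begin{defin}
A finite set $U\subset I$ is calm on a union $J$ of consecutive windows if each $i\in U$ has no leak in $J$, and $\Pi_i$ has an atom with mark at most $a$ in each window of $J$.
\end{defin}

If $J$ consists of $M$ windows, then
\begin{equation}\label{eq:calm}
\P(U\mbox{ is not calm on }J)\le M|U|(e^{-aw}+\gamma w).
\end{equation}
In a calm set, a neuron that is active at the start of a window spikes during that window.

\begin{lem}\label{lem:relay}
Let $U$ be calm on $J$, and let $i,j$ be joined by a path in $U$ of length at most $R$. If $j$ spikes in at least $q(k+1)^R$ windows of $J$, then $i$ spikes in at least $q$ of them.
\end{lem}

\begin{proof}
It suffices to treat $i\sim j$ and $R=1$. Split the first $q(k+1)$ windows in which $j$ spikes into $q$ successive groups of $k+1$. Consider the time interval spanned by one group. If $i$ has not spiked in it before the last window, then $i$ has received $k$ inputs, so it spikes in that window.
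\end{proof}

We now describe how a finite set can fall silent.

\begin{defin}
A neuron is renewed on $(s,t]$ if it spikes at least twice in $(s,t]$, or if it is active at time $s$ and spikes at least once in $(s,t]$. For finite $\Lambda\subset I$, the block $\Lambda\times(s,s+T]$ collapses if there is $t\in(s,s+T]$ such that every neuron of $\Lambda$ is renewed on $(s,t]$, has no leak in $(s,t]$, and is quiescent at time $t$.
\end{defin}

Given a collapse at time $t$, let $t_i$ be the last spiking time of $i\in\Lambda$ in $(s,t]$. For neighbors $i,j\in\Lambda$ with $t_i<t_j$, we write $i\to j$, call $i$ a \emph{predecessor} of $j$, and set
$$e_{ij}=N_j^*((t_i,t])-1\ge0 .$$
Let $E(\Lambda)$ be the set of edges inside $\Lambda$.

\begin{lem}\label{lem:edges}
At a collapse, $\sum_{j:\,i\to j}(1+e_{ij})\le k-1$ for every $i\in\Lambda$. Hence
$$|E(\Lambda)|+\sum_{i\to j}e_{ij}\le(k-1)|\Lambda| .$$
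\end{lem}

\begin{proof}
The potential $X_i(t)\le k-1$ counts the inputs of $i$ in $(t_i,t]$. Sum over $i$.
\end{proof}

On $\Z^d$ this forbids the collapse of large cubes if $k\le d$, and forbids no collapse if $k>d$. The following estimate takes over. Put $\theta=a/b$.

\begin{prop}\label{prop:collapse}
Assume {\rm(B)} and $k\ge d+1$. There is $L_0$ such that the following holds for $L\ge L_0$, $T\ge1/b$ and $\gamma\ge0$. Given $q$ pairwise disjoint blocks of duration $T$ whose bases are cubes with $L^d$ vertices, the probability that they all collapse is at most $\varepsilon_L(T)^q$, where
$$\varepsilon_L(T)=(ebT)^{2d^2L^{d-2}}\exp(-\theta^2L^d/2000).$$
\end{prop}

\begin{proof}
Consider first one block $\Lambda\times(s,s+T]$. Write
$$n=L^d,\qquad m=L^{d-1},\qquad\sigma=k-d-1,\qquad r=\lfloor d/2\rfloor .$$
The integer $\sigma$ satisfies $0\le\sigma\le10^{-8}\theta^4d$. Hence $k\le2d-1$ and
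\begin{equation}\label{eq:r}
d/3\le r\le d-\sigma-d/3 .
\end{equation}
Constants in $O(m)$ depend only on $d$. Call a neuron of $\Lambda$ \emph{interior}, \emph{face} or \emph{ridge} according as it has zero, one, or at least two neighbors outside $\Lambda$. Only $O(m)$ neurons are not interior. The set $\mathcal R$ of ridge neurons has at most $2d^2L^{d-2}$ elements, and none of them is adjacent to an interior neuron.

\medskip\noindent{\it Step 1. A short description of the last spikes.}
Suppose the block collapses at time $t$, and let $p_j$ be the number of predecessors of $j$. We have $\sum_jp_j=|E(\Lambda)|=dn-dm$. By Lemma \ref{lem:edges}, $p_j\ge d-\sigma$ for interior $j$, every face neuron has a predecessor, and
\begin{equation}\label{eq:excess}
\sum_{i\to j}e_{ij}\le\sigma n+O(m),\qquad
\sum_{j\ {\rm interior}}(p_j-d+\sigma)\le\sigma n+O(m).
\end{equation}
For interior $j$, list the predecessors $i_1,i_2,\dots$ in increasing order of $t_i$, and put $f_j=e_{i_rj}$. Since $e_{i_1j}\ge\dots\ge e_{i_rj}$, \eqref{eq:r} and \eqref{eq:excess} give
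\begin{equation}\label{eq:f}
\sum_jf_j\le F
\end{equation}
for a deterministic integer $F=3\sigma n/d+O(m)$. Call $j$ \emph{regular} if it is interior and $f_j=0$. At most $3\sigma n/d+O(m)$ neurons of $\Lambda$ are not regular.

A \emph{description} $\omega$ of the collapse consists of:
\begin{enumerate}
\item the numbers $f_j$ for interior $j$;
\item for each face neuron $j$, one predecessor $\pi(j)$ and the number $e_{\pi(j)j}<k$;
\item for each $j\in\mathcal R$, the number $n_j=N_j^*((s,t])\ge1$.
\end{enumerate}
We have $\binom{n+F}{F}=\sum_l\binom nl\binom Fl\le e^{2\sqrt{nF}}$, and $2\sqrt{3\sigma/d}<3.5\cdot10^{-4}\theta^2$. So for large $L$ the number of choices for the first two items is at most
\begin{equation}\label{eq:count}
\exp\big(2\sqrt{nF}+O(m)\big)\le\exp(\theta^2n/2500).
\end{equation}

Now fix $\omega$, and let $B_\omega$ be the event that there is a collapse with this description. Whether or not $B_\omega$ occurs, go through the spikes of the block in time order and flag the following ones:
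\begin{itemize}
\item for a ridge neuron $j$, its $n_j$-th spike;
\item for a face neuron $j$, its $(1+e_{\pi(j)j})$-th spike after the flagged spike of $\pi(j)$;
\item for an interior neuron $j$, its $(1+f_j)$-th spike after the $r$-th flagged spike among its neighbors.
\end{itemize}
The time $\tau_j$ of the flagged spike of $j$, infinite if there is none, is a stopping time. On $B_\omega$ the last spikes obey these same rules. Induction over the spikes therefore gives $\tau_j=t_j$ for all $j\in\Lambda$ on $B_\omega$.

\medskip\noindent{\it Step 2. A supermartingale.}
Let $u\in(s,s+T]$. For the rest of this proof, ``active at $u$'' refers to the potential at $u-$, and regularity is read from $\omega$. We say that at time $u$ a neuron $j$ is
\begin{itemize}
\item \emph{done} if $\tau_j<u$;
\item \emph{due} if it is regular, active, not done, and has at least $r$ done neighbors;
\item \emph{blocked} if it is due and has fewer than $d-\sigma$ done neighbors.
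\end{itemize}
On $B_\omega$, a due neuron $j$ can spike only at time $t_j$, because $f_j=0$. At that time $p_j\ge d-\sigma$ of its neighbors are done. So on $B_\omega$ no neuron spikes while blocked.

For $v\in\Lambda$, let $\chi_v(u)$ be the indicator that $v$ is blocked. Let $\alpha_v(u)$ and $\beta_v(u)$ be the numbers of its blocked and due neighbors. Let $\zeta_v(u)$ be the number of its active neighbors if $v$ is due, and $0$ otherwise. These processes are predictable and vanish for $v\in\mathcal R$. With $\kappa=\theta/(2d)$, define
$$g_v=\frac12(\kappa\alpha_v-\chi_v)+\frac{\kappa}{48}(\theta\beta_v-\zeta_v)+\frac{1_{\{v\in\mathcal R\}}}{bT}$$
in the block, and $g=0$ outside it. Then $g$ is bounded and $g>-1$.

Write $\varphi_v=\varphi(X_v(u-))$. An active neuron has $a\le\varphi_v\le b$, and any other has $\varphi_v=0$. Hence
$$\kappa\sum_v\alpha_v\varphi_v\le a\sum_v\chi_v\le\sum_v\chi_v\varphi_v,\qquad
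\theta\sum_v\beta_v\varphi_v\le a\sum_v\zeta_v\le\sum_v\zeta_v\varphi_v .$$
It follows that $\sum_vg_v\varphi_v\le|\mathcal R|/T$. Let $\mathcal M(u)$ be the product of $1+g_v(u')$ over all spikes $(v,u')$ with $u'\le u$. The stochastic exponential $\mathcal M(u)\exp(-\int_0^u\sum_vg_v\varphi_v)$ is a nonnegative local martingale, hence a supermartingale. Therefore
\begin{equation}\label{eq:mart}
\E\,\mathcal M(s+T)\le e^{|\mathcal R|}.
\end{equation}

\medskip\noindent{\it Step 3. Counting inputs.}
Let $S_\alpha$, $S_\beta$, $S_\zeta$ be the sums of $\alpha_v(u)$, $\beta_v(u)$, $\zeta_v(u)$ over the spikes $(v,u)$ of the block. Thus $S_\alpha$ and $S_\beta$ count the inputs received by blocked and by due neurons. We claim that on $B_\omega$
\begin{equation}\label{eq:two}
S_\zeta\le3S_\alpha+8\sigma n+O(m),\qquad
27S_\alpha+S_\beta\ge(d-1)n-75\sigma n-O(m).
\end{equation}

Let $t_j'$ be the last spiking time of $j$ in $(s,t_j)$. If there is none, then $X_j\ge k$ on $[s,t_j)$, and we give $t_j'$ a fictitious value smaller than $s$, with different values for different neurons. The \emph{final period} of $j$ is the set of $u\in(\max(s,t_j'),t_j]$ at which $j$ is active. As there are no leaks, it is an interval ending at $t_j$. Let $W_j$ be the number of predecessors $i$ of $j$ with $t_i$ in this period, and let $W=\sum_{j\in\Lambda} W_j$.

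Take a regular $j$. The last spike of its $l$-th predecessor finds it blocked whenever $\max(r,p_j-W_j)<l\le d-\sigma$. Put $y=W_j-(p_j-d+\sigma)$, so that $y\le d$. If $y\ge0$, then by \eqref{eq:r} there are at least $\min(d/3,y)\ge y/3$ such $l$. We sum over regular $j$, use \eqref{eq:excess}, and bound $W_j$ by $2d$ for the other neurons. This gives
\begin{equation}\label{eq:W}
W\le3S_\alpha+7\sigma n+O(m).
\end{equation}

Each unit of $S_\zeta$ comes from a regular $j$ and a neighbor $i$ that is active at time $t_j$. Since $i$ does not leak and $X_i(t)<k$, it must spike again, so $j\to i$. Either $e_{ji}\ge1$, or $t_j$ lies in the final period of $i$. Hence $S_\zeta\le W+\sigma n+O(m)$. With \eqref{eq:W}, this proves the first inequality in \eqref{eq:two}.

For the second, let $C_j$ count the times $t_i$ and $t_i'$, with $i\in\Lambda$ and $i\sim j$, that lie in $(t_j',t_j)$. If $i\to j$ and $e_{ij}=0$, then $\max(t_i',t_j')<t_i<t_j$. So $t_i$ is counted in $C_j$, and the later of $t_i',t_j'$ is counted at the other endpoint of the edge. Thus
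\begin{equation}\label{eq:C}
\sum_jC_j\ge2dn-2\sigma n-O(m).
\end{equation}
On the other hand, $C_j\le4d\le k+3d$ for every $j$. In particular $C_j\le k+9W_j$ if $W_j\ge d/3$.

Suppose that $j$ is regular and $W_j<d/3$. Then $t_j'$ is not fictitious, for otherwise $W_j=p_j\ge d-\sigma$. At each time of the final period at least $p_j-W_j\ge r$ neighbors are done, so $j$ is due throughout that period. All inputs of $j$ in $(t_j',t_j)$ except the first $k$ arrive in the final period. Hence $C_j-k$ is at most the number of inputs that $j$ receives while due.

Adding up the three cases,
$$\sum_jC_j\le(d+1+\sigma)n+9W+S_\beta+9\sigma n+O(m).$$
Together with \eqref{eq:W} and \eqref{eq:C}, this proves the second inequality in \eqref{eq:two}.

\medskip\noindent{\it Step 4. Conclusion.}
On $B_\omega$, each spike of a neuron $v\in\Lambda\setminus\mathcal R$ in the block has $g_v=x-y$, where
$$x=\frac{\kappa\alpha_v}2+\frac{\kappa\theta\beta_v}{48}\in[0,1],\qquad y=\frac{\kappa\zeta_v}{48}\in[0,1/2].$$
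For such numbers, $\log(1+x-y)\ge\log(1+x)+\log(1-y)\ge x/2-2y$. By \eqref{eq:two}, these spikes contribute to $\log\mathcal M(s+T)$ at least
\begin{align*}
\frac\kappa4S_\alpha+\frac{\kappa\theta}{96}S_\beta-\frac\kappa{24}S_\zeta
&\ge\frac{\kappa\theta}{216}(27S_\alpha+S_\beta)-\frac{\kappa\sigma n}3-O(m)\\
&\ge\frac{\kappa\theta(d-1)}{216}\,n-\kappa\sigma n-O(m).
\end{align*}
Since $d\ge2$, we have $\kappa(d-1)\ge\theta/4$, and the last expression exceeds $\theta^2n/1000$ for large $L$. Each $j\in\mathcal R$ spikes at least $n_j$ times in the block. By \eqref{eq:mart} and Markov's inequality,
\begin{equation}\label{eq:omega}
\P(B_\omega)\le e^{|\mathcal R|-\theta^2n/1000}\prod_{j\in\mathcal R}\Big(1+\frac1{bT}\Big)^{-n_j}.
\end{equation}
Summing over each $n_j\ge1$ gives a factor $bT$. By \eqref{eq:count}, the sum of the right side over all $\omega$ is at most $\varepsilon_L(T)$.

For $q$ disjoint blocks, fix a description for each and add the corresponding functions $g$. Their supports are disjoint, so the resulting $\mathcal M$ is the product of the individual ones, and its final value has expectation at most $e^{q|\mathcal R|}$. The probability that all $q$ descriptions are realized is thus at most the product of the bounds \eqref{eq:omega}. Summing over the descriptions ends the proof.
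\end{proof}

We turn to graphs with $h>0$. We use Theorem 2 of \cite{CHV}: if $(Y_i)$ is a factor of i.i.d.\ with finitely many values on a unimodular transitive graph, then the Shannon entropies satisfy
\begin{equation}\label{eq:CHV}
\sum_{v\sim o}H(Y_o,Y_v)\ge(\Delta+h)H(Y_o).
\end{equation}
The \emph{density} of a factor set $S\subset I$ is $\P(o\in S)$. On trees, the following consequence of \eqref{eq:CHV} is known, see \cite{Rahman}.

\begin{lem}\label{lem:sparse}
Assume {\rm(A)} and $h>0$. There are $p_0,\rho\in(0,1)$ such that every factor set $S$ of density $p\le p_0$ satisfies
$$\sum_{v\sim o}\P(o,v\in S)\le\rho\,p\,\min\{\Delta,\,2(\Delta-k+1)\}.$$
\end{lem}

\begin{proof}
Let $p>0$, $Y=1_S$ and $q_v=\P(o,v\in S)$. The function $\psi(x)=-x\log x$ satisfies $\psi(x)\le x\log(1/p)+p/e$ on $[0,p]$, and $\psi(1-x)\le x$. Hence $H(Y_o,Y_v)\le(2p-q_v)\log(1/p)+4p$. Also $H(Y_o)\ge p\log(1/p)$. By \eqref{eq:CHV},
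$$\sum_{v\sim o}q_v\le\Big(\Delta-h+\frac{4\Delta}{\log(1/p)}\Big)p .$$
It remains to note that $0\le\Delta-h<\Delta$, and that (A) means $\Delta-h<2(\Delta-k+1)$.
\end{proof}

Let $\ell_i(t)$ be the last spiking time of $i$ in $(0,t]$, or $0$ if there is none. Call $i$ \emph{damaged} at time $t$ if it has a leak in $(\ell_i(t),t]$. For $0\le s\le t$, put
$$D(t)=\P(o\mbox{ is damaged at time }t),\qquad p(s,t)=\P(\ell_o(t)\le s).$$

\begin{prop}\label{prop:old}
Assume {\rm(A)} and $h>0$. For $0\le s\le t$,
$$\P\big(\ell_o(t)\le s,\ X_o(t)\ge k\big)\ge(1-\rho)\min\{p(s,t),p_0\}-D(t).$$
\end{prop}

\begin{proof}
Write $\ell_i=\ell_i(t)$ and $p=\min\{p(s,t),p_0\}$. An undamaged neuron with $\ell_i=0$ is active, which settles the case $p(0,t)\ge p$. Otherwise, since the law of $\ell_o$ has no atom in $(0,t]$, there is $s'\le s$ such that the factor set $S=\{i:\ell_i\le s'\}$ has density $p$.

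Suppose that $o\in S$ is quiescent and undamaged. Then $\ell_o>0$, and at most $k-1$ neighbors have spiked since $\ell_o$. So at least $\Delta-k+1$ neighbors $v$ have $\ell_v<\ell_o$, and these belong to $S$. By mass transport and Lemma \ref{lem:sparse},
$$\sum_{v\sim o}\P(o,v\in S,\ \ell_v<\ell_o)\le\frac12\sum_{v\sim o}\P(o,v\in S)\le\rho\,p\,(\Delta-k+1).$$
The probability that $o$ is in $S$, quiescent and undamaged is therefore at most $\rho p$. The claim follows.
\end{proof}

\section{Proof of Theorem \ref{theo:main}}\label{sec:proof}
By transitivity we may take $i=o$.

\medskip\noindent{\it Item 1.}
We follow the balance of potential, as is done in \cite{Nas} for $\varphi=1_{\{x>0\}}$. The potential that $o$ has lost at spikes and leaks up to time $t$, plus $X_o(t)$, equals $x_0+\sum_{v\sim o}N_v^*((0,t])$. This variable is integrable by Lemma \ref{lem:constr}, so
$$\E X_o(t)+\int_0^t\E\big[\gamma X_o(u)+(X_o(u)-\Delta)\varphi(X_o(u))\big]du=x_0 .$$
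The function $\gamma x+(x-\Delta)\varphi(x)$ is at least $(\gamma-\bar\gamma)x$ for $x\le\Delta$, and at least $\varphi(x)$ for $x>\Delta$. If $\gamma>\bar\gamma$, it is thus at least $c\,\varphi(x)$ for some $c>0$ and all $x$. Hence
$$\E N_o^*([0,\infty))=\int_0^\infty\E\varphi(X_o(u))\,du\le x_0/c .$$
If $k\ge\Delta$, then $\bar\gamma=0$.

\medskip
In Item 2 it is enough to prove \eqref{eq:main}, since $\P(\limsup_lA_l)\ge\limsup_l\P(A_l)$ for any events $A_l$. In both cases below, $T=Mw$ for an integer $M$ and a window length $w$. We write $J_l=(lT,(l+1)T]$.

\medskip\noindent{\it Item 2 when $h>0$.}
Here (A) holds. Put $C=3/(1-\rho)$. We may assume that $2C\delta\le p_0$. Choose an integer $R$ with $4C\rho^R\le1$. Let $U$ be the ball of radius $R$ around $o$, and let $M=2(k+1)^R$. By \eqref{eq:calm} we can choose $w\ge1/(a\delta)$, and then $\gamma_0\le\delta/T$, such that for $\gamma\le\gamma_0$ the set $U$ is calm on $J_l$ with probability at least $1-\delta/2$.

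We prove by induction that $D(lT)\le\delta$, and obtain \eqref{eq:main} along the way. We have $D(0)=0$. Suppose that $D(lT)\le\delta$. Then $D\le\delta+\gamma T\le2\delta$ on $J_l$.

Let $(s,s+w]$ be a window of $J_l$. If $p(s,s+w)>C\delta$, then $p(s,u)>C\delta$ for all $u$ in the window, and Proposition \ref{prop:old} gives
$$1-p(s,s+w)=\int_s^{s+w}\E\big[\varphi(X_o(u));\ \ell_o(u)\le s\big]du\ge aw(3\delta-2\delta)\ge1 .$$
This is a contradiction, so $p(s,s+w)\le C\delta$.

Let $S_0$ be the set of neurons that spike in fewer than $M/2$ windows of $J_l$. By Markov's inequality its density is at most $2C\delta\le p_0$. Let $S_n$ be the set of neurons whose ball of radius $n$ lies in $S_0$. By Lemma \ref{lem:sparse},
$$\Delta\,\P(o\in S_{n+1})\le\sum_{v\sim o}\P(o,v\in S_n)\le\rho\Delta\,\P(o\in S_n).$$
Thus $\P(o\in S_R)\le2C\delta\rho^R\le\delta/2$.

So with probability at least $1-\delta$, the set $U$ is calm on $J_l$ and contains a neuron that spikes in at least $(k+1)^R$ windows of $J_l$. On this event $o$ spikes in $J_l$, by Lemma \ref{lem:relay}, and has no leak in $J_l$. This gives \eqref{eq:main} for $l$, and also $D((l+1)T)\le\delta$.

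\medskip\noindent{\it Item 2 when $h=0$.}
We use the following contour estimate, which is Toom's stability theorem \cite{Toom} applied to Stavskaya's model. For every $\delta>0$ there is $\eta>0$ with the following property. Suppose the points of $\Z\times\N$ are randomly declared good or bad, and
\begin{equation}\label{eq:toom}
\P(\mbox{all points of }A\mbox{ are bad})\le\eta^{|A|}\quad\mbox{for every finite }A.
\end{equation}
Then for each $l$, with probability at least $1-\delta$, there are good points $(z_0,0),\dots,(z_l,l)$ with $z_l=0$ and $z_{j-1}-z_j\in\{0,1\}$. No independence is required.

Fix $\varepsilon\in(0,1/16)$ with $(4\sqrt\varepsilon)^{1/6}\le\eta$. Let $\Lambda\ni o$ be a finite set contained in the ball of integer radius $R\ge1$ around $o$. Let $U$ be the ball of radius $4R$, and set
$$M=2|\Lambda|(k+1)^{8R},\qquad w=\frac1a\log\frac{4M|U|}{\varepsilon},\qquad\gamma_0=\frac{\varepsilon}{4T|U|}.$$
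We choose $\Lambda$ so that any $q$ disjoint blocks of duration $2T$, based on images of $\Lambda$ under automorphisms, all collapse with probability at most $\varepsilon^q$.
\begin{itemize}
\item If (A) holds, then $2(k-1)<\Delta$. Since $h=0$, some finite $\Lambda\ni o$ has $|E(\Lambda)|=(\Delta|\Lambda|-|\partial\Lambda|)/2>(k-1)|\Lambda|$. By Lemma \ref{lem:edges}, collapse is impossible.
\item Otherwise (B) holds and $k\ge d+1$. Take a cube with $L^d$ vertices and $R=dL$. Then $bT\ge1$ and $\log T=O(L)$, so $\varepsilon_L(2T)\to0$ as $L\to\infty$. By Proposition \ref{prop:collapse}, a large $L$ will do.
\end{itemize}

By transitivity and compactness, $G$ contains a two-sided infinite geodesic $(v_z)_{z\in\Z}$ with $v_0=o$. Let $\Lambda_z$ and $U_z$ be the images of $\Lambda$ and $U$ under an automorphism that sends $o$ to $v_{3Rz}$, taking the identity for $z=0$. Then $U_z$ contains $\Lambda_{z-1}\cup\Lambda_z\cup\Lambda_{z+1}$, and $U_z\cap U_{z'}=\emptyset$ if $|z-z'|\ge3$.

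Call $(z,l)$ \emph{good} if $U_z$ is calm on $J_l\cup J_{l+1}$ and the block $\Lambda_z\times(J_l\cup J_{l+1})$ does not collapse. We check \eqref{eq:toom} for $\gamma\le\gamma_0$. A finite set $A$ has $q\ge|A|/6$ points in one class of $(z\bmod3,\ l\bmod2)$, and their regions $U_z\times(J_l\cup J_{l+1})$ are disjoint. By \eqref{eq:calm}, these regions fail to be calm independently, each with probability at most $\varepsilon$. If all $q$ points are bad, then at least half of the regions are not calm, or at least half of the blocks collapse. The probability of this is at most
$$2\cdot2^q\varepsilon^{q/2}\le(4\sqrt\varepsilon)^q\le\eta^{|A|}.$$

Call $(z,l)$ \emph{lit} if every neuron of $\Lambda_z$ is renewed on $J_l$. All neurons are active at time $0$, so a good point $(z,0)$ is lit.

Suppose that $(z,l)$ is good and lit. As there is no collapse, $\Lambda_z$ has an active neuron at the start of each window of $J_{l+1}$, and this neuron spikes in that window. So some neuron of $\Lambda_z$ spikes in at least $M/|\Lambda|=2(k+1)^{8R}$ windows of $J_{l+1}$. By Lemma \ref{lem:relay}, every neuron of $U_z$ spikes at least twice in $J_{l+1}$. Hence $(z',l+1)$ is lit for $|z'-z|\le1$.

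Every point of a good path starting at level $0$ is therefore lit. So $(0,l)$ is lit with probability at least $1-\delta$, which proves \eqref{eq:main}. \qed

\section{Discussion of the case $\gamma=\gamma_c$}\label{sec:crit}
Theorem \ref{theo:main} does not say what happens at $\gamma_c$. For high thresholds on nonamenable graphs this can be decided. Let $\lambda$ be the norm of the adjacency operator of $G$ on $\ell^2(I)$. On the regular tree, $\lambda=2\sqrt{\Delta-1}$. Discontinuous transitions on trees are known for threshold contact processes, which are attractive, see \cite{FS,CD}.

\begin{theo}\label{theo:crit}
Under Assumption \ref{ass}, suppose that $k>\lambda$, and put $\mu_0=(k-\lambda)^3/(8k^2\Delta)$. For $\gamma>0$, we have $\P(X_o(t)>0)\ge\mu_0$ for all $t$ if the system survives, and $\P(X_o(t)>0)\to0$ as $t\to\infty$ if it dies out. If $\gamma_c>0$, the system survives at $\gamma_c$. In particular it does so on the regular tree when $2\sqrt{\Delta-1}<k<\Delta$.
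\end{theo}

We need a known spectral bound, see \cite{LN} for Cayley graphs. We include a proof in our setting.

\begin{lem}\label{lem:spec}
A real square-integrable factor $(f_i)$ satisfies $\sum_{v\sim o}\E f_of_v\le\lambda\E f_o^2+\Delta(\E f_o)^2$.
\end{lem}

\begin{proof}
Let $f_i-\E f_i=\sum_Af_{i,A}$ be the Hoeffding orthogonal decomposition with respect to the underlying i.i.d.\ family. Here $A$ runs over the finite nonempty subsets of $I$. Define $g\ge0$ by $g(i,z)^2=\sum_{A\ni z}\E f_{i,A}^2/|A|$. This function is diagonally invariant and $\sum_zg(o,z)^2={\rm Var}f_o$. By the Cauchy--Schwarz inequality, ${\rm Cov}(f_i,f_j)\le\sum_zg(i,z)g(j,z)$. Using mass transport twice,
$$\sum_{v\sim o}{\rm Cov}(f_o,f_v)\le\sum_i\sum_{v\sim i}g(i,o)g(v,o)\le\lambda\sum_ig(i,o)^2=\lambda\,{\rm Var}f_o .$$
The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:crit}]
Write $\mu(t)=\P(X_o(t)>0)$. If the system dies out, then $o$ eventually receives no input, and its next leak empties it for good. So $\mu(t)\to0$.

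Conversely, suppose that $\mu(t)<\mu_0$ for some $t$. Put $f_i=N_i^*((t,t+T])$ and $q(T)=\P(f_o>0)$. Each of these spikes needs $k$ new inputs, except possibly the first one when $X_i(t)>0$. Hence
$$kf_o\le k1_{\{X_o(t)>0\}}+\sum_{v\sim o}f_v .$$
Multiply by $f_o$ and take expectations. Lemma \ref{lem:spec} and the Cauchy--Schwarz inequality give
$$k\|f_o\|_2^2\le k\sqrt{\mu(t)}\,\|f_o\|_2+\big(\lambda+\Delta q(T)\big)\|f_o\|_2^2 .$$
Let $q_0=(k-\lambda)/(2\Delta)$. Whenever $q(T)\le q_0$, it follows that
$$q(T)\le\|f_o\|_2^2\le\frac{4k^2\mu(t)}{(k-\lambda)^2}<q_0 .$$
The function $q$ is continuous and $q(0)=0$, so $q$ never reaches $q_0$. Thus $\|f_o\|_2$ is bounded uniformly in $T$, and the system dies out.

We have shown that for $\gamma>0$ the system dies out if and only if $\mu(t)<\mu_0$ for some $t$. For fixed $t$, $\mu(t)$ is continuous in $\gamma$. Indeed, couple the leaks for different rates by thinning. By Lemma \ref{lem:constr}, $X_o(t)$ depends on the leaks only through a finite ball determined by $(\Pi_j)$. Almost surely, the leaks in that ball up to time $t$ do not change under a small enough change of $\gamma$.

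The set of $\gamma>0$ at which the system dies out is therefore open. Its complement is closed in $(0,\infty)$ and bounded by $\bar\gamma$, so it contains $\gamma_c$ if $\gamma_c>0$. On the tree, $\gamma_c>0$ for $k<\Delta$ by Theorem \ref{theo:main}.
\end{proof}

\end{document}
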